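# Closing before Repairing: The Expressive Power of Modifier-based Inconsistency-Tolerant Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

The framework of Baget et al. builds 32 inconsistency-tolerant semantics from eight modifiers and four inference strategies. We determine how much it can express, for constant-free existential rules with polynomial data complexity. Through ontology extensions that have no effect on consistent data, one of the eight modifiers simulates exactly the modifiers that select closed consistent subsets of the closure by maximizing a polynomially bounded, renaming-invariant NP score. Six of the semantics define exactly the renaming-invariant properties of nonempty ABoxes in coNP, $\Theta_2^p$ or PP, depending on the semantics. The other 26 cannot define parity.

## 1 Introduction

In Ontology-Based Data Access, data that contradict the ontology are usually queried through their repairs (Arenas, Bertossi, and Chomicki 1999; Lembo et al. 2010; Bienvenu 2012). Baget et al. (2016a) describe such a semantics as a modifier, which turns the data into a set of consistent ABoxes, followed by an inference strategy. They show that closure, splitting into repairs and selection by cardinality generate eight composite modifiers, and they relate five earlier semantics to this framework. The complexity of repair-based semantics has been studied extensively, e.g. (Lopatenko and Bertossi 2007; Baget et al. 2016b; Lukasiewicz et al. 2022), as has their connection with constraint satisfaction (Lutz and Wolter 2015). Hardness results re-encode the data, however, so they do not tell us which other semantics the framework can reproduce.

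We find the exact limit of this unifying power when the ontology may be changed and the data may not. Ontologies are constant-free throughout, and in the first two results they have polynomial data complexity.

- The modifier $\mathsf{MRC}$ closes the data, repairs them and keeps the largest repairs. It simulates precisely the modifiers given by an NP score (Definition 2), for all queries at once. The added axioms have no effect on consistent data (Theorem 1).
- Six semantics each capture one of coNP, $\Theta_2^p$ and PP. The framework as a whole defines exactly the renaming-invariant PP properties (Theorems 2 and 3).
- The other 26 semantics cannot define parity (Theorem 4). For rewritable ontologies and all strategies but the safe one, repairing first or using only guarded rules makes an encoding of the inner product exponentially larger (Theorem 5). Both bounds are unconditional.

Under classical entailment, the expressive power of ontologies has been studied by Bienvenu et al. (2014) and by Zhang, Zhang, and You (2016). Capturing results are known for default logic (Cadoli, Eiter, and Gottlob 1997) and for Bayesian network specifications (Cozman and Mauá 2018). We know of none for the semantics considered here. Our proofs start from the logical descriptions of NP (Fagin 1974) and #P (Saluja, Subrahmanyam, and Thakur 1995). They borrow the expression of optima by counts of tuples from Kolaitis and Thakur (1994), and the use of weighted formulas from Markov logic (Richardson and Domingos 2006). Complete proofs are in the appendix.

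## 2 Preliminaries

An *ABox* is a finite set of ground atoms, called assertions. A *TBox* $\mathcal T$ consists of a finite set $\mathcal T_p$ of positive axioms (existential rules) and a finite set of negative axioms $\beta\to\bot$. A *query* is a Boolean conjunctive query. Axioms and queries contain neither constants nor equality, and bodies and queries are nonempty. Input data use a finite nonempty set $\Sigma$ of predicates of positive arity. Auxiliary predicates may be nullary.

The *closure* $\mathit{Cl}_{\mathcal T}(A)$, or $\mathit{Cl}(A)$, is the set of assertions over the constants of $A$ that are entailed by $\mathcal T_p\cup A$. An ABox is *closed* if it equals its closure. A *repair* of $A$ is an inclusion-maximal subset consistent with $\mathcal T$. Repairs of a closed ABox are closed. A repair $R$ of $A$ satisfies $\mathit{Cl}(R)\cap A=R$, so distinct repairs have distinct closures.

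We use four classes of TBoxes. A TBox $\mathcal T$ is:

- *tractable* if, for each fixed conjunctive query with or without free variables, the answers under $\mathcal T_p$ are computable in time polynomial in the ABox;
- *rewritable* if, for each such query, these answers are obtained by evaluating a fixed union of conjunctive queries on the ABox;
- *non-recursive* if the graph leading from body predicates to head predicates is acyclic;
- *guarded* if each positive axiom has a body atom containing all its body variables.

Non-recursive TBoxes are rewritable (Baget et al. 2011), and rewritable ones are tractable. DL-Lite$_R$ TBoxes are guarded and rewritable.

The names of the composite modifiers are read from right to left, with $\mathsf C$ for closure, $\mathsf R$ for splitting into repairs and $\mathsf M$ for selection by cardinality. Table 1 presents them uniformly. Each modifier splits an ABox $D$, keeps the repairs of greatest *level*, and possibly closes them. The resulting set of ABoxes is an *MBox*. We say that $\mathsf{RC}$ and $\mathsf{MRC}$ *close first* and that the other six *split first*.

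| Modifier | $D$ | Level $\lambda(R)$ | ABox returned |
|---|---|---|---|
| $\mathsf R$, $\mathsf{CR}$ | $A$ | $0$ | $R$, resp. $\mathit{Cl}(R)$ |
| $\mathsf{MR}$, $\mathsf{CMR}$ | $A$ | $\lvert R\rvert$ | $R$, resp. $\mathit{Cl}(R)$ |
| $\mathsf{MCR}$ | $A$ | $\lvert \mathit{Cl}(R)\rvert$ | $\mathit{Cl}(R)$ |
| $\mathsf{MCMR}$ | $A$ | $L\lvert R\rvert+\lvert \mathit{Cl}(R)\rvert$ | $\mathit{Cl}(R)$ |
| $\mathsf{RC}$ | $\mathit{Cl}(A)$ | $0$ | $R$ |
| $\mathsf{MRC}$ | $\mathit{Cl}(A)$ | $\lvert R\rvert$ | $R$ |

*Table 1: The eight modifiers applied to $A$. Here $L$ is any integer greater than the size of $\mathit{Cl}(A)$.*

A query is an $\langle X,s\rangle$-*consequence* of $\langle\mathcal T,A\rangle$ if it follows from $\mathcal T$ and the intersection of the MBox $X(A)$ (the safe strategy $s=\cap$), each of its members ($\forall$), more than half of them ($maj$), or at least one ($\exists$).

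The class $\Theta_2^p$ is polynomial time with logarithmically many NP queries, or equivalently with non-adaptive NP queries (Buss and Hay 1991). It is contained in PP (Beigel, Hemachandra, and Wechsung 1991). A set of ABoxes, or a function of ABoxes, is *generic* if it is invariant under bijective renaming of constants.

## 3 A Universal Modifier for NP Scores

We first specify how an ontology may be extended and which modifiers are to be simulated.

### 3.1 Silent Extensions and Abstract Modifiers

Let $\mathcal T$ be a TBox over $\Sigma$. Predicates outside $\Sigma$ are *fresh*. The *trace* $S|_\Sigma$ of an ABox $S$ is the set of its assertions over $\Sigma$.

**Definition 1.** A TBox $\mathcal T'=\mathcal T\cup\mathcal N$ is a *silent extension* of $\mathcal T$ if (i) $\mathcal N$ is non-recursive and all its head predicates are fresh, and (ii) every model of $\mathcal T$ satisfies $\mathcal N$ when the fresh predicates are interpreted as empty.

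**Proposition 1.** *Let $\mathcal T'$ be a silent extension of $\mathcal T$.*

1. *Passing from $\mathcal T$ to $\mathcal T'$ changes no modifier on a consistent $\Sigma$-ABox, and no modifier that splits first on any $\Sigma$-ABox.*
2. *If $S$ is consistent with $\mathcal T'$ and $q$ is a query over $\Sigma$, then $\langle\mathcal T',S\rangle\models q$ iff $\langle\mathcal T,S|_\Sigma\rangle\models q$.*
3. *If $\mathcal T$ is tractable, so is $\mathcal T'$.*

Modifiers that close first can be affected.

**Example 1.** Let $\mathcal T$ state that $P_0$ is disjoint from $P_1$ and from $P_2$, and let $A=\{P_0(a),P_1(a),P_2(a)\}$. Then $\mathsf{MRC}(A)=\{\{P_1(a),P_2(a)\}\}$. Add the rule $P_0(x)\wedge P_1(x)\to F_1(x)\wedge F_2(x)$, and make each $F_i$ disjoint from $P_1$ and from $P_2$. This extension is silent. The only largest repair of the closure is now $\{P_0(a),F_1(a),F_2(a)\}$, whose trace is $\{P_0(a)\}$.

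**Definition 2.** An *abstract modifier* $\circ$ for $\mathcal T$ assigns to each closed inconsistent $\Sigma$-ABox $C$ a nonempty set $\circ(C)$ of closed consistent subsets of $C$.

A *score* for $\circ$ is a generic function $\sigma(C,B)\in\mathbb N$, defined on pairs of $\Sigma$-ABoxes $B\subseteq C$ and bounded by a polynomial in $|C|$, such that each $\circ(C)$ is the set of all $B$ that maximize $\sigma(C,B)$. It is a *P score* if it is computable in polynomial time, and an *NP score* if the problem "$\sigma(C,B)\ge k$" is in NP.

For instance, selecting the *smallest* repairs of $C$ has a P score: take $1+|C|-|B|$ on repairs and $0$ elsewhere. Any generic choice of closed consistent subsets with an NP membership test has an NP score, with values $0$ and $1$. The chosen subsets need not be maximal.

Dependence on the closure alone is unavoidable for a modifier that closes first. It is no restriction when the data are stored in predicates that occur in no rule head, since $A$ can then be read off its closure.

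### 3.2 Modifier with an NP Score = Silent Extension + MRC

**Theorem 1.** *Let $\mathcal T$ be a tractable TBox over $\Sigma$ and $\circ$ an abstract modifier for $\mathcal T$. The following are equivalent:*

1. *$\circ$ has an NP score.*
2. *There is a silent extension $\mathcal T'$ such that, for every inconsistent $\Sigma$-ABox $A$,*
$$\{\,S|_\Sigma : S\in\mathsf{MRC}_{\mathcal T'}(A)\,\}=\circ(\mathit{Cl}_{\mathcal T}(A)).$$

*If $\circ$ has a P score, $\mathcal T'$ can be chosen so that, for each $A$, all these traces arise from equally many members of $\mathsf{MRC}_{\mathcal T'}(A)$.*

*Proof (sketch).* Once a contradiction occurs, the new rules put every atom of some fresh predicates into the closure, together with its complement. A repair then chooses an interpretation of these predicates. Further atoms make the size of the repair depend on this interpretation through any prescribed polynomial in counts of tuples. We choose a polynomial that penalizes incorrect encodings of a computation and rewards the score certified by a correct one. ∎

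**Corollary 1.** *With $\mathcal T'$ as in Theorem 1, let $A$ be an inconsistent $\Sigma$-ABox, $q$ a query over $\Sigma$ and $s\in\{\cap,\forall,\exists\}$. Then $q$ is an $\langle\mathsf{MRC},s\rangle$-consequence of $\langle\mathcal T',A\rangle$ iff it follows from $\mathcal T$ and the MBox $\circ(\mathit{Cl}_{\mathcal T}(A))$ under $s$. For the extension obtained from a P score, this also holds for $maj$.*

**Corollary 2.** *For any two abstract modifiers for a tractable $\mathcal T$ that have NP scores, the two extensions in Theorem 1 can be chosen logically equivalent.*

Thus new elementary modifiers add nothing to the framework, up to silent extension, as long as the resulting modifier has an NP score (a P score for majority inference). On the other hand, the logical content of an ontology says very little about what $\mathsf{MRC}$ will select.

## 4 Comparison of the Semantics w.r.t. Expressive Power

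We now fix one query and ask on which ABoxes it can be made to hold.

**Definition 3.** A semantics *defines* a set $Q$ of nonempty $\Sigma$-ABoxes with a TBox $\mathcal T$ if, for some query $q$, the set $Q$ consists of the nonempty $\Sigma$-ABoxes $A$ such that $q$ is a consequence of $\langle\mathcal T,A\rangle$. Both $\mathcal T$ and $q$ may use fresh predicates.

The following upper bounds use standard arguments.

**Proposition 2.** *For a fixed tractable TBox and query, consequence is in PP for all 32 semantics, in $\Theta_2^p$ if the strategy is not $maj$, and in coNP for $\langle\mathsf{RC},\forall\rangle$.*

| Semantics | Class |
|---|---|
| $\langle\mathsf{RC},\forall\rangle$ | coNP |
| $\langle\mathsf{MRC},\cap\rangle$, $\langle\mathsf{MRC},\forall\rangle$, $\langle\mathsf{MRC},\exists\rangle$ | $\Theta_2^p$ |
| $\langle\mathsf{RC},maj\rangle$, $\langle\mathsf{MRC},maj\rangle$ | PP |

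*Table 2: Six semantics and the classes they capture.*

On consistent data, all 32 semantics agree with classical entailment (Baget et al. 2016a, Proposition 5). For the six in Table 2, this agreement is compatible with every generic behaviour on inconsistent closures that Proposition 2 allows. Let $G$ be a fresh unary predicate and let $q_G=\exists z\,G(z)$. The axiom $q\to q_G$ gives the query $q$ a fresh name.

**Theorem 2.** *Let $\mathcal T$ be a tractable TBox and $q$ a query, both over $\Sigma$. Let $Q$ be a generic set of closed inconsistent $\Sigma$-ABoxes. For each semantics in Table 2, the following are equivalent:*

1. *$Q$ belongs to the class of this semantics.*
2. *There is a silent extension $\mathcal T'$ such that, for every $\Sigma$-ABox $A$, the query $q_G$ is a consequence of $\langle\mathcal T'\cup\{q\to q_G\},A\rangle$ iff either $A$ is consistent and $\langle\mathcal T,A\rangle\models q$, or $\mathit{Cl}_{\mathcal T}(A)\in Q$.*

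**Theorem 3 (Expressive power).** *For each semantics in Table 2 and each set $Q$ of nonempty $\Sigma$-ABoxes, the following are equivalent:*

1. *$Q$ is generic and belongs to the class of this semantics.*
2. *The semantics defines $Q$ with a non-recursive TBox.*
3. *The semantics defines $Q$ with a tractable TBox.*

Consequently, every generic semantics with data complexity in PP can be compiled, query by query, into $\langle\mathsf{RC},maj\rangle$ without changing the data. This includes all 32 semantics over tractable TBoxes. The 24 that do not use majority can also be compiled into $\langle\mathsf{MRC},\cap\rangle$.

Our constructions use rules that fire only on contradictory data. The original CAR semantics (Lembo et al. 2010) ignores such derivations. It admits only assertions entailed by a consistent subset of the ABox, and uses the maximal consistent sets of these assertions that contain a repair. This precaution does not remove the phenomenon, since a single clash between two extra facts suffices.

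**Proposition 3.** *Let a semantics in Table 2 and a set $Q$ satisfy item 1 of Theorem 3. There is a non-recursive TBox with nullary predicates $\mathit{On}$ and $\mathit{Off}$ such that, for every nonempty $\Sigma$-ABox $A$ and $A^\pm=A\cup\{\mathit{On},\mathit{Off}\}$:*

1. *$A^\pm$ has exactly two repairs, $\mathit{Cl}(A^\pm)$ is the union of their closures, and every repair of $\mathit{Cl}(A^\pm)$ contains one of them.*
2. *$q_G$ is a consequence of $A^\pm$ iff $A\in Q$.*

By item 1, the original CAR semantics agrees with $\langle\mathsf{RC},\forall\rangle$ on these inputs, so it too expresses every generic coNP property of $A$. In our construction the closure has more than two repairs. Hence the surjectivity from $\mathsf{CR}$ to $\mathsf{RC}$ stated in Fact 2 of (Baget et al. 2016a) fails here. We do not use that statement.

We turn to lower bounds. Table 2 cannot be extended, even with intractable ontologies.

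**Theorem 4.** *Let $A_n=\{P(a_1),\dots,P(a_n)\}$. For every TBox, every query and each of the 26 semantics outside Table 2, the answer on $A_n$ is the same for all sufficiently large $n$. Hence none of them defines the set of nonempty $\{P\}$-ABoxes of even size.*

The next bound holds even when each half of the input may be re-encoded arbitrarily.

**Theorem 5.** *Let $\mathcal T$ be rewritable, $q$ a query, $\Gamma$ a finite set of constants and $s\in\{\forall,maj,\exists\}$. Let $X$ be one of the eight modifiers, and suppose that $X$ splits first or that $\mathcal T$ is guarded. There is an $\varepsilon>0$ with the following property.*

*For $u,v\in\{0,1\}^n$, let $A_u$ and $A'_v$ be $\Sigma$-ABoxes with at most $m\ge2$ assertions each, whose common constants lie in $\Gamma$. Suppose that $q$ is an $\langle X,s\rangle$-consequence of $\langle\mathcal T,A_u\cup A'_v\rangle$ exactly when $\sum_i u_iv_i$ is odd. Then $m\ge 2^{\varepsilon n}$.*

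By Theorem 3, each semantics in Table 2 achieves $m=O(n)$ with a fixed non-recursive TBox: encode $u$ and $v$ as two disjoint labelled paths. Among rewritable TBoxes and for these three strategies, closing first and unguarded rules are therefore both necessary.

## 5 Conclusion

Over tractable constant-free TBoxes, the modifier-based framework defines exactly the generic PP properties, and exactly six of its semantics define all generic polynomial-time properties. The decisive choice is the order of closure and splitting. Data complexity does not reveal this, since $\langle\mathsf R,\forall\rangle$ and $\langle\mathsf{RC},\forall\rangle$ are both coNP-complete.

The arity of our fresh predicates depends on the modifier or property being simulated. We leave open the exact expressive power at bounded arity, and the case of safe inference in Theorem 5.

## Appendix

We use two standard properties of the chase. An ABox is inconsistent iff, together with the positive axioms, it entails the body of a negative axiom. If it is consistent, the negative axioms do not affect which queries and assertions it entails.

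### Section 3: A Universal Modifier for NP Scores

**Proof of Proposition 1.**

1. By (ii), a $\Sigma$-ABox is consistent with $\mathcal T'$ iff it is consistent with $\mathcal T$, and in that case it has the same closure under both. The modifiers that split first close only consistent ABoxes.
2. By (i), a model of $\mathcal T_p\cup S|_\Sigma$ becomes a model of $\mathcal T'_p\cup S$ when all fresh predicates are interpreted as full relations. The two theories thus have the same consequences over $\Sigma$. This argument also shows that $\mathit{Cl}_{\mathcal T'}(A)|_\Sigma=\mathit{Cl}_{\mathcal T}(A)$ for every $\Sigma$-ABox $A$.
3. By (i), no rule of $\mathcal N$ can trigger a rule of $\mathcal T$. It suffices to rewrite the query with the non-recursive set $\mathcal N_p$ and to answer the resulting union under $\mathcal T_p$. ∎

**Counting terms.** Let $\psi$ be a quantifier-free formula, possibly with equality, whose variables are among $\mathbf x$. On a finite nonempty structure, $\#\mathbf x.\psi$ denotes the number of tuples satisfying $\psi$. We write $\#Y$ for $\#\mathbf x.Y(\mathbf x)$.

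A *counting term* is an integer linear combination of such expressions. Integers and the domain size $n$ are counting terms. So are products of counting terms, because $(\#\mathbf x.\psi)(\#\mathbf y.\chi)=\#\mathbf{xy}.(\psi\wedge\chi)$ for disjoint $\mathbf x$ and $\mathbf y$.

**Lemma 1.** *Let $f(\mathfrak A,<)$ be a #P function of finite ordered structures over a relational signature $\Omega$. There is a counting term $E$ over a larger signature such that $E\ge0$ on all structures, and every finite nonempty $\Omega$-structure $\mathfrak A$ has exactly $\sum_< f(\mathfrak A,<)$ expansions with $E=0$. The sum ranges over the linear orders of the domain.*

*Proof.* By the theorem of Saluja, Subrahmanyam, and Thakur (1995), there is a first-order formula $\varphi$ over $\Omega\cup\{<\}$, with free relation variables and free individual variables, that has exactly $f(\mathfrak A,<)$ satisfying assignments. Replace the individual variables by singleton relations, and regard $<$ and the relation variables as new predicates.

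Write $\varphi$ with $\neg$, $\wedge$ and $\exists$. We eliminate quantifiers by least witnesses, as in (Durand et al. 2016). Take a subformula $\exists y\,\psi(\mathbf x,y)$ with $\psi$ quantifier-free. Introduce predicates $U$ and $F$, replace the subformula by $U(\mathbf x)$, and record the formulas
$$\psi(\mathbf x,y)\to U(\mathbf x),\qquad F(\mathbf x,y)\to\psi(\mathbf x,y),\qquad F(\mathbf x,y)\wedge y'<y\to\neg\psi(\mathbf x,y').$$
If $<$ is a linear order and these formulas hold universally, then
$$\#F\ \le\ |\{\mathbf x:\exists y\,\psi\}|\ \le\ \#U .$$
Moreover, $\#F=\#U$ iff $U$ is the relation defined by $\exists y\,\psi$ and $F$ gives the least witness for each of its tuples.

Repeat this until $\varphi$ is quantifier-free. Record the resulting sentence and the axioms of a strict linear order. Let $E$ be the total number of violations of recorded formulas, plus the sum of all the terms $(\#U-\#F)^2$. The expansions with $E=0$ correspond bijectively to the pairs consisting of a linear order and a satisfying assignment of the original formula. ∎

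**Basic axioms.** Let $Z$ be a finite set of fresh predicates that contains, for each $P\in\Sigma$, a predicate $K_P$ ("keep") of the same arity. Write $\mathit{Dom}(\mathbf x)$ for $\bigwedge_i\mathit{Dom}(x_i)$. The set $\mathcal N_0$ consists of the following axioms, for all negative axioms $\beta\to\bot$ of $\mathcal T$, all $P\in\Sigma$ and all $Y\in Z$:

$$\beta\to\mathit{Inc},\qquad \mathit{Inc}\to\bot, \tag{1}$$

$$\mathit{Inc}\wedge P(\mathbf x)\to P^*(\mathbf x)\wedge\mathit{Dom}(\mathbf x),\qquad \mathit{Inc}\wedge\mathit{Dom}(x)\to\mathit{Eq}^*(x,x), \tag{2}$$

$$\mathit{Inc}\wedge\mathit{Dom}(\mathbf x)\to Y(\mathbf x)\wedge\overline Y(\mathbf x),\qquad Y(\mathbf x)\wedge\overline Y(\mathbf x)\to\bot, \tag{3}$$

$$P(\mathbf x)\wedge\overline{K_P}(\mathbf x)\to\bot. \tag{4}$$

If $\alpha$ is a conjunction of $\Sigma$-atoms and equalities, $\alpha^*$ denotes its copy with $P^*$ in place of $P$ and $\mathit{Eq}^*$ in place of equality.

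For an inconsistent $\Sigma$-ABox $A$, we view $C=\mathit{Cl}_{\mathcal T}(A)$ as a structure on the $n\ge1$ constants of $A$. Let $\mathit{Aux}$ consist of $\mathit{Dom}(a)$ and $\mathit{Eq}^*(a,a)$ for these constants, and of $P^*(\mathbf a)$ for $P(\mathbf a)\in C$. For an interpretation $I$ of $Z$ on this domain, put
$$K(I)=\{P(\mathbf a): K_P(\mathbf a)\text{ holds in }I\}.$$
We write $g(I)$ for the value of a counting term $g$ on $(C,I)$.

**Lemma 2.** *For every counting term $g$ over $\Sigma\cup Z$, there is a silent extension $\mathcal T'$ with the following property. For each inconsistent $\Sigma$-ABox $A$ there are integers $\gamma,\gamma'$ such that:*

1. *The repairs of $\mathit{Cl}_{\mathcal T'}(A)$ are partitioned into classes indexed by the pairs $(I,B)$, where $I$ interprets $Z$ and $B$ is maximal among the closed consistent subsets of $C\cap K(I)$.*
2. *The class $(I,B)$ contains exactly $2^{g(I)+\gamma}$ repairs. Each has trace $B$ and size $|B|+g(I)+\gamma'$, and its $Z$-atoms are those true in $I$.*

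*Proof.* We first normalize $g$. The indicator of a quantifier-free formula is an integer polynomial in the indicators of its atoms. Hence $g$ is an integer combination of counts of conjunctions of atoms, from which equalities are removed by identifying variables. If $\alpha$ is a conjunction of $\Sigma$-atoms and $\eta_1,\dots,\eta_r$ are $Z$-atoms, then
$$-\#\mathbf x.(\alpha\wedge\eta_1\wedge\dots\wedge\eta_r)=-\#\mathbf x.\alpha+\sum_{i=1}^r\#\mathbf x.(\alpha\wedge\eta_1\wedge\dots\wedge\eta_{i-1}\wedge\neg\eta_i).$$
Terms without $Z$-atoms depend only on $C$. Allowing repeated summands, we can therefore write
$$g+\gamma=\sum_j\#\mathbf x_j.(\alpha_j\wedge\theta_j).$$
Here $\gamma$ depends only on $C$, each $\alpha_j$ is a possibly empty conjunction of $\Sigma$-atoms, and each $\theta_j$ is a nonempty conjunction of $Z$-literals.

Let $\hat\theta_j$ be $\theta_j$ with $\overline Y$ in place of $\neg Y$. Define $\mathcal T'$ by adding to $\mathcal T\cup\mathcal N_0$, for each $j$,

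$$\mathit{Inc}\wedge\mathit{Dom}(\mathbf x_j)\wedge\alpha_j^*\to V_j^0(\mathbf x_j)\wedge V_j^1(\mathbf x_j), \tag{5}$$

$$V_j^0(\mathbf x_j)\to\hat\theta_j,\qquad V_j^1(\mathbf x_j)\to\hat\theta_j,\qquad V_j^0(\mathbf x_j)\wedge V_j^1(\mathbf x_j)\to\bot. \tag{6}$$

The added axioms are non-recursive and have fresh heads. Each body either contains a fresh predicate or is false in all models of $\mathcal T$. So the extension is silent.

The closure $\mathit{Cl}_{\mathcal T'}(A)$ consists of $C$, $\mathit{Inc}$, $\mathit{Aux}$, all atoms $Y(\mathbf a)$ and $\overline Y(\mathbf a)$, and the atoms $V_j^0(\mathbf a),V_j^1(\mathbf a)$ for which $\alpha_j(\mathbf a)$ holds in $C$. For a subset $S$ of the closure, let $S^+$ be $S$ together with $\mathit{Cl}_{\mathcal T}(S|_\Sigma)$ and the atoms obtained from $S$ by (6). We have the following criterion.

> $(*)$ $S$ is consistent iff $\mathit{Inc}\notin S$, the trace $S|_\Sigma$ is consistent with $\mathcal T$, and $S^+$ violates none of the added negative axioms.

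Necessity is clear. For sufficiency, take the chase of $S|_\Sigma$ under $\mathcal T$, add the remaining constants as isolated elements, and interpret the fresh predicates as in $S^+$. The rules (1) hold because this is a model of $\mathcal T$. Rules with $\mathit{Inc}$ in the body hold vacuously. The other axioms hold by the definition of $S^+$ and the hypothesis.

Let $S$ be a repair of the closure. Then $S=S^+$, and $(*)$ together with maximality gives the following.

- $S$ contains $\mathit{Aux}$.
- $S$ contains exactly one of $Y(\mathbf a)$ and $\overline Y(\mathbf a)$, since $Y(\mathbf a)$ can be added whenever $\overline Y(\mathbf a)$ is absent. This defines $I$.
- Call $(j,\mathbf a)$ *active* if $(\alpha_j\wedge\theta_j)(\mathbf a)$ holds in $(C,I)$. Then $S$ contains exactly one of $V_j^0(\mathbf a),V_j^1(\mathbf a)$ if the pair is active, and neither otherwise.
- $B=S|_\Sigma$ is closed and consistent, and it is contained in $C\cap K(I)$ by (4). It is maximal with these properties, since any larger such set could be added to $S$.

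Conversely, each choice of $I$, of such a $B$ and of one atom per active pair gives a consistent set $S$. A further atom $Y(\mathbf a)$ or $\overline Y(\mathbf a)$ clashes with its complement. A further $V$-atom clashes with its partner or implies a literal that is false in $I$. If an assertion $e\in C\setminus B$ could be added, then $\mathit{Cl}_{\mathcal T}(B\cup\{e\})$ would be a larger closed consistent subset of $C\cap K(I)$. Thus $S$ is a repair.

There are $g(I)+\gamma$ active pairs. The number of atoms of $S$ outside $B$ and the $V$-atoms depends only on $C$. The stated counts and sizes follow. ∎

**Proof of Theorem 1.** Assume item 2. Let $\sigma(C,B)$ be $0$ if no repair of $\mathit{Cl}_{\mathcal T'}(C)$ has trace $B$, and one plus the largest size of such a repair otherwise. This is a score for $\circ$. By Proposition 1, closures and repair checking take polynomial time. So "$\sigma(C,B)\ge k$" is verified by guessing a repair.

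Assume item 1. Choose $c,d\ge1$ such that $\sigma(C,B)\le cn^d$ whenever $C$ has $n\ge1$ constants. Let $Z_0$ consist of the $K_P$ and of $d$-ary predicates $J_1,\dots,J_c$. The counting term $k=\sum_i\#J_i$ can take every value from $0$ to $cn^d$.

For an interpretation $I_0$ of $Z_0$, let $f(C,I_0,<)$ be $0$ if $K(I_0)\not\subseteq C$. Otherwise let it be the number of accepting paths of an NP machine for "$\sigma(C,K(I_0))\ge k(I_0)$", with the input encoded according to $<$. Lemma 1 gives a term $E$ over $\Sigma\cup Z$, for some $Z\supseteq Z_0$. Apply Lemma 2 to
$$g=k-\sum_{P\in\Sigma}\#K_P-(cn^d+1)E. \tag{7}$$
A repair $S$ in the class $(I,B)$ has $B\subseteq K(I)$ and
$$|S|-\gamma'=k(I)-\bigl(|K(I)|-|B|\bigr)-(cn^d+1)E(I). \tag{8}$$

Let $k^*=\max_B\sigma(C,B)\ge0$. If $E(I)>0$, then (8) is negative. If $E(I)=0$, then $K(I)\subseteq C$ and
$$|S|-\gamma'\le k(I)\le\sigma(C,K(I))\le k^*.$$
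If moreover $k(I)=k^*$, then $K(I)\in\circ(C)$. In that case $K(I)$ is closed and consistent, so $B=K(I)$ and (8) equals $k^*$.

Every member of $\circ(C)$ is $K(I)$ for some $I$ with $E(I)=0$ and $k(I)=k^*$. The largest repairs are therefore exactly those arising from such $I$, and their traces form $\circ(C)$.

If $\sigma$ is a P score, take instead $f=2^{|K(I_0)|}$ when $K(I_0)\subseteq C$ and $\sigma(C,K(I_0))\ge k(I_0)$, and $f=0$ otherwise. The argument above is unchanged. The number of largest repairs with trace $B\in\circ(C)$ is now
$$n!\binom{cn^d}{k^*}\,2^{|B|}\cdot 2^{k^*-|B|+\gamma},$$
which does not depend on $B$. ∎

**Proof of Corollary 1.** Apply item 2 of Proposition 1, noting that taking traces commutes with intersection. Equal multiplicities preserve the proportion of ABoxes that entail $q$. ∎

**Proof of Corollary 2.** Let $\mathcal N_1,\mathcal N_2$ be the two sets of added axioms, built with disjoint fresh predicates. Obtain $\mathcal N_i^-$ from $\mathcal N_i$ by deleting the rules $\beta\to\mathit{Inc}$, which are logical consequences of $\mathcal T$. Then $\mathcal T\cup\mathcal N_1\cup\mathcal N_2^-$ and $\mathcal T\cup\mathcal N_1^-\cup\mathcal N_2$ are equivalent silent extensions. Every body in $\mathcal N_i^-$ contains one of its own fresh predicates, so these axioms never apply to the closure of a $\Sigma$-ABox. ∎

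### Section 4: Comparison of the Semantics w.r.t. Expressive Power

Fix a modifier $X$, with $D$ and $\lambda$ as in Table 1, and an integer $H$ greater than the number of repairs of $D$. For $s=\forall$, $maj$ and $\exists$, let $(w_1,w_0)$ be $(1,-H)$, $(H-1,-H)$ and $(H,-1)$ respectively. Put $w(R)=w_1$ if $\langle\mathcal T,R\rangle\models q$, and $w(R)=w_0$ otherwise.

**Lemma 3.** *The sum $\Phi=\sum_R w(R)H^{2\lambda(R)}$ over the repairs of $D$ is positive if $q$ is an $\langle X,s\rangle$-consequence, and negative otherwise.*

*Proof.* Suppose that, at the greatest level $\lambda^*$, exactly $y$ repairs entail $q$ and $z$ do not. Since $1\le y+z<H$, the integer $w_1y+w_0z$ is nonzero. It is positive exactly when $z=0$, $y>z$ or $y\ge1$, for the three strategies respectively. The greatest level thus contributes at least $H^{2\lambda^*}$ in absolute value, with the required sign. The other levels together contribute less than $H\cdot H\cdot H^{2\lambda^*-2}$ in absolute value. ∎

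**Proof of Proposition 2.** Closures, levels, entailment and repair checking take polynomial time, and levels are polynomially bounded. For $\langle\mathsf{RC},\forall\rangle$, guess a repair that does not entail $q$.

For $s\ne maj$, ask non-adaptively, for every possible level:

- whether some repair of this level entails $q$;
- whether some repair of this level does not entail $q$;
- for each $e\in\mathit{Cl}(A)$, whether $e$ is missing from the ABox returned for some repair of this level.

The answers determine the greatest level, the intersection of the MBox and the result.

For $maj$, take $H=2^{|D|}+1$ in Lemma 3. Then $\Phi$ is a sum, over the subsets of $D$, of integers computable in polynomial time. It is therefore a GapP function, and positivity of a GapP function is in PP (Fenner, Fortnow, and Kurtz 1994). ∎

**Proof of Theorem 2.** The TBox in item 2 is tractable, by the proof of item 3 of Proposition 1. Being closed and inconsistent is decidable in polynomial time. So item 2 implies item 1 by Proposition 2.

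For the converse, $G$ will occur only in heads equal to $q_G$. We call such rules *goal rules*. They change neither closures nor repairs, and a consistent ABox entails $q_G$ iff it entails the body of one of them. On a consistent $\Sigma$-ABox, only $q\to q_G$ can apply, as required. We may thus assume that $A$ is inconsistent, with closure $C$. A repair with empty trace does not entail $q$.

*The class $\Theta_2^p$.* We use an argument of Krentel (1988). Take a clocked machine for $Q$ that asks exactly $t=O(\log n)$ NP queries, whatever the answers. Read a string of answers as a binary number $u$, with the first answer most significant. Call $u$ *certified* if, in the run on $(C,<)$ with these answers, every positive answer is correct. The greatest certified string is the string of true answers.

Let $h(C,<)$ be the maximum of $2u+b$ over certified $u$, where $b\in\{0,1\}$ is the output of that run. Then $h\le cn^d$ for suitable $c,d\ge1$, the problem "$h\ge k$" is in NP, and $h$ is odd iff $C\in Q$.

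Let $Z_0$ and $k$ be as in the proof of Theorem 1, with an additional unary predicate $\mathit{Acc}$. Let $f$ count the certificates for "$h(C,<)\ge k(I_0)$", provided that $K(I_0)=\emptyset$ and that $\mathit{Acc}$ is full if $k(I_0)$ is odd and empty if it is even. Otherwise let $f=0$. Apply Lemma 1, then Lemma 2 with (7), and add the goal rule $\mathit{Acc}(x)\to q_G$.

By (8), the largest repairs are those with $E(I)=0$ and $k(I)=\max_<h(C,<)$. They have empty trace. As $Q$ is generic, this maximum is odd iff $C\in Q$. If $C\in Q$, every largest repair contains all atoms $\mathit{Acc}(a)$, so their intersection entails $q_G$. Otherwise none of them entails $q_G$. This settles $\cap$, $\forall$ and $\exists$.

*The class PP.* There are #P functions $f_+,f_-$ such that, for every order $<$, we have $C\in Q$ iff $f_+(C,<)>f_-(C,<)$. Let $Z_0$ consist of the $K_P$ and $\mathit{Acc}$, and put
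$$f=\begin{cases}2f_+&\text{if }K(I_0)=\emptyset\text{ and }\mathit{Acc}\text{ is full},\\ 2f_-+1&\text{if }K(I_0)=\emptyset\text{ and }\mathit{Acc}\text{ is empty},\\ 0&\text{otherwise.}\end{cases}$$
Obtain $E$ and $Z$ from Lemma 1. The number $\mu$ of possible ground atoms over $\Sigma\cup Z$ is a polynomial in $n$. Apply Lemma 2 to $g=-(\mu+1)E$, and add $\mathit{Acc}(x)\to q_G$.

There is at least one $I$ with $E(I)=0$. Each such $I$ yields $2^\gamma$ repairs, all of size $\gamma'$ and with empty trace. Among these repairs, the number that entail $q_G$ minus the number that do not is $2^\gamma\delta$, where
$$\delta=\sum_<\bigl(2f_+(C,<)-2f_-(C,<)-1\bigr).$$
We have $\delta\ge1$ if $C\in Q$, and $\delta\le-1$ otherwise.

Every other repair has size at most $\mu-(\mu+1)+\gamma'<\gamma'$. This settles $\langle\mathsf{MRC},maj\rangle$. There are at most $2^\mu$ pairs $(I,B)$, so the other repairs number at most $2^\mu\, 2^{\gamma-\mu-1}=2^{\gamma-1}$. The difference taken over all repairs is therefore nonzero and has the sign of $\delta$. This settles $\langle\mathsf{RC},maj\rangle$.

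*The class coNP.* By Fagin's theorem in Skolem normal form, $C\notin Q$ iff $C$ satisfies a fixed sentence
$$\exists Z_1\,\forall\mathbf x\,\exists\mathbf y\ \bigvee_j\chi_j(\mathbf x,\mathbf y),$$
where $Z_1$ is a set of relation variables and each $\chi_j$ is a conjunction of literals.

Let $\alpha_j$ be the conjunction of the positive $\Sigma$-literals and the equalities in $\chi_j$. To each other literal $\ell$ of $\chi_j$ we associate an atom $\ell^c$ expressing that $\ell$ is false. For $Y(\mathbf z)$, $\neg Y(\mathbf z)$, $\neg P(\mathbf z)$ and $z\ne z'$, this atom is $\overline Y(\mathbf z)$, $Y(\mathbf z)$, $P^*(\mathbf z)$ and $\mathit{Eq}^*(z,z')$ respectively.

Take $\mathcal N_0$ with $Z=Z_1\cup\{K_P:P\in\Sigma\}$. We add a first-order version of the clause gadget familiar from coNP-hardness proofs for repairs. For all $j$ and all such $\ell$, it consists of
$$\mathit{Inc}\wedge\mathit{Dom}(\mathbf x,\mathbf y)\to\mathit{Miss}(\mathbf x)\wedge\overline{W_j}(\mathbf x,\mathbf y),\qquad \mathit{Inc}\wedge\mathit{Dom}(\mathbf x,\mathbf y)\wedge\alpha_j^*\to W_j(\mathbf x,\mathbf y),$$
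$$W_j(\mathbf x,\mathbf y)\wedge\overline{W_j}(\mathbf x,\mathbf y)\to\bot,\qquad \mathit{Miss}(\mathbf x)\wedge W_j(\mathbf x,\mathbf y)\to\bot,$$
$$\mathit{Miss}(\mathbf x)\to q_G,\qquad W_j(\mathbf x,\mathbf y)\wedge\ell^c\to q_G.$$
We may assume that there is at least one disjunct. The extension is silent, and criterion $(*)$ holds with the same proof. Each repair of the closure again contains $\mathit{Aux}$ and determines an interpretation $I$ of $Z$.

Suppose that a repair $S$ does not entail $q_G$. It contains no atom $\mathit{Miss}(\mathbf a)$. By maximality, for each $\mathbf a$ it contains some $W_j(\mathbf a,\mathbf b)$. Since this atom belongs to the closure, $\alpha_j(\mathbf a,\mathbf b)$ holds in $C$. Since no goal rule applies, the other literals of $\chi_j(\mathbf a,\mathbf b)$ hold in $(C,I)$. Hence $C\notin Q$.

Conversely, let $I$ witness the sentence, and set $K(I)=\emptyset$. Let $S$ consist of:

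- $\mathit{Aux}$ and the atoms $Y(\mathbf a)$, $\overline Y(\mathbf a)$ that describe $I$;
- $W_j(\mathbf a,\mathbf b)$ where $\chi_j(\mathbf a,\mathbf b)$ is true;
- $\overline{W_j}(\mathbf a,\mathbf b)$ where it is false.

This set is consistent. Every $\Sigma$-assertion is excluded by (4), every $\mathit{Miss}$-atom by some $W_j$-atom, and every other missing atom except $\mathit{Inc}$ by its complement. So $S$ is a repair, and no goal rule applies to it. ∎

**Proof of Theorem 3.** For $1\Rightarrow2$, apply Theorem 2 to $\mathcal T=\{P(\mathbf x)\to\bot:P\in\Sigma\}$ and any query over $\Sigma$. Every nonempty $\Sigma$-ABox is then closed and inconsistent, and the resulting TBox is non-recursive. The implication $2\Rightarrow3$ is immediate. For $3\Rightarrow1$, use Proposition 2 and the absence of constants in the TBox and the query. ∎

**Proof of Proposition 3.** Start from the axioms $\mathcal N$ added in the proof of Theorem 2 for $\mathcal T=\{P(\mathbf x)\to\bot:P\in\Sigma\}$. Call the repairs of the closure in that construction *old repairs*. They have empty trace, and (4) plays no role for them. We obtain the new TBox from $\mathcal N$ alone, as follows.

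- Delete (1) and (4). Delete $\mathit{Inc}$ from the bodies in (2), and replace it by $\mathit{Off}$ everywhere else.
- Add a nullary atom $\mathit{Act}$ to the body of every negative axiom, and add $\mathit{Act}\wedge\mathit{Off}\to\bot$ and $\mathit{On}\to\mathit{Act}$.
- For $i\le c'$, add $\mathit{On}\wedge\mathit{Dom}(\mathbf z)\to\mathit{Pad}_i(\mathbf z)$ and $\mathit{Pad}_i(\mathbf z)\to\mathit{Act}$, where $\mathbf z$ has length $d'$.

The set $S_0=\mathit{Cl}(A\cup\{\mathit{Off}\})$ does not depend on the last group of rules and has polynomial size. Choose $c',d'$ so that $c'n^{d'}>|S_0|$ for all nonempty $A$.

The ABox $A\cup\{\mathit{Off}\}$ is consistent because it does not entail $\mathit{Act}$. The ABox $A\cup\{\mathit{On}\}$ is consistent because its closure adds only $\mathit{Aux}$, $\mathit{Act}$ and the $\mathit{Pad}$-atoms. These are the two repairs of $A^\pm$. No positive axiom combines an atom that depends on $\mathit{On}$ with one that depends on $\mathit{Off}$, so $\mathit{Cl}(A^\pm)$ is the union of their closures.

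The only repair of $\mathit{Cl}(A^\pm)$ without $\mathit{Act}$ is $S_0$. A repair with $\mathit{Act}$ omits $\mathit{Off}$, contains $\mathit{Cl}(A\cup\{\mathit{On}\})$ by maximality, and is otherwise subject to the old constraints. These repairs are therefore the sets $S\cup\mathit{Cl}(A\cup\{\mathit{On}\})$, where $S$ is an old repair. This proves item 1.

Each old repair gains the same number of atoms, becomes larger than $S_0$, and keeps its answer to $q_G$. So the arguments for $\mathsf{MRC}$ are unchanged. The set $S_0$ contains a $\mathit{Miss}$-atom or an $\mathit{Acc}$-atom, so it entails $q_G$ and does not affect $\langle\mathsf{RC},\forall\rangle$. For $\langle\mathsf{RC},maj\rangle$, it adds one to a difference that was a nonzero integer. This does not change whether the difference is positive. ∎

**Proof of Theorem 4.** Any two nonempty subsets of the ABoxes $A_n$ map homomorphically to each other. Since axioms and queries are constant-free, these subsets agree on consistency and on entailment of $q$. So either every $A_n$ is consistent, or every $A_n$ has $\emptyset$ as its only repair. In both cases, the 24 semantics that split first give an answer independent of $n$.

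Under $\langle\mathsf{RC},\exists\rangle$, the query holds iff some consistent subset of $\mathit{Cl}(A_n)$ entails it. As $\mathit{Cl}(A_n)\subseteq\mathit{Cl}(A_{n+1})$, the answer is monotone in $n$, hence eventually constant.

It remains to treat $\langle\mathsf{RC},\cap\rangle$. Let $B_n$ be the intersection of the repairs of $\mathit{Cl}(A_n)$. The *pattern* of an assertion is its predicate together with the equalities between its arguments. Only finitely many patterns occur. Consider two properties of an assertion $e$ over $a_1,\dots,a_n$:

1. $e\in\mathit{Cl}(A_n)$;
2. $S\cup\{e\}$ is inconsistent for some consistent $S\subseteq\mathit{Cl}(A_n)$.

We have $e\in B_n$ iff the first holds and the second fails. By symmetry, each property depends only on $n$ and the pattern of $e$. Each is also monotone in $n$. For large $n$, therefore, $B_n$ consists of all assertions over $a_1,\dots,a_n$ with patterns in a fixed set. From then on $B_n\subseteq B_{n+1}$, and the answer is again eventually constant. ∎

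**Proof of Theorem 5.** We may assume that $\Gamma\neq\emptyset$. View an ABox $S$ as a structure whose domain consists of its constants and those of $\Gamma$, with the latter named. Let $r$ bound the quantifier ranks of the rewritings of $q$, of the bodies of the negative axioms, and of all atomic queries over the predicates in use. The *type* of a tuple in $S$ is the set of first-order formulas of rank at most $r$ that it satisfies. There are finitely many types for each length of tuple. The type of $S$ is that of the empty tuple.

We use the standard composition property. If $S_1$ and $S_2$ share only constants of $\Gamma$, the type of $\mathbf a_1\mathbf a_2$ in $S_1\cup S_2$ is determined by the types of $\mathbf a_i$ in $S_i$. Indeed, in the Ehrenfeucht–Fraïssé game, winning strategies on the two parts can be played independently, and they agree on the named constants.

The *profile* of $S$ lists $|S|$ and the number of tuples of each type that avoid $\Gamma$, for all lengths from $0$ to the maximal arity. For disjoint $S_1,S_2$ sharing only constants of $\Gamma$, the two profiles determine whether $S_1\cup S_2$ is consistent, whether it entails $q$, and its size.

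They also determine $|\mathit{Cl}(S_1\cup S_2)|$. An assertion is specified by its predicate, by an assignment of each position to $S_1$, to $S_2$ or to a particular constant of $\Gamma$, and by two tuples avoiding $\Gamma$. Given the first two items, whether it is entailed depends only on the types of the tuples. So the size of the closure is a fixed sum of products of profile entries. In particular, the two profiles determine the level $\lambda(S_1\cup S_2)$.

Partition the pairs $(u,v)$ into a bounded number of rectangles according to the types of $A_u$ and $A'_v$, and fix one rectangle. Let $D$ be the ABox that $X$ splits on input $A_u\cup A'_v$. Let $D_1$ be its part over $\Gamma$ and the constants of $A_u$, and let $D_2=D\setminus D_1$.

All constants of $D_2$ belong to $\Gamma$ or to $A'_v$. This is clear if $X$ splits first. If $\mathcal T$ is guarded, it holds because, by induction on the chase, the constants of a derived atom occur together in an input assertion. By composition, within the rectangle $D_1$ depends only on $u$ and $D_2$ only on $v$. Each has $O(m)$ constants, so their subsets have $m^{O(1)}$ possible profiles.

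Fix a pair $\pi=(p_1,p_2)$ of profiles that gives a consistent union. Let $F_\pi(u)$ be the number of sets $S_1\subseteq D_1$ of profile $p_1$ such that, for every $e\in D_1\setminus S_1$, the profile of $S_1\cup\{e\}$ gives an inconsistent union with $p_2$. Define $F'_\pi(v)$ symmetrically. A consistent set is a repair iff no single assertion can be added to it. Hence exactly $F_\pi(u)F'_\pi(v)$ repairs of $D$ have the profile pair $\pi$.

Choose $L$ and $H$ large enough for all $(u,v)$. On the rectangle, the sum in Lemma 3 takes the form
$$\Phi(u,v)=\sum_\pi c_\pi\,F_\pi(u)\,F'_\pi(v),$$
with coefficients $c_\pi$ independent of $u$ and $v$. Summing over the rectangles shows that the full matrix $\Phi$ has rank at most $m^c$, where $c$ depends only on $\Sigma$, $\mathcal T$, $q$ and $\Gamma$.

By Lemma 3, the entry $-\Phi(u,v)$ is nonzero and has sign $(-1)^{\sum_i u_iv_i}$. Forster (2002) proved that every real matrix with this sign pattern has rank at least $2^{n/2}$. Therefore $m\ge2^{n/(2c)}$. ∎
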